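# First-passage-time density of a Brownian particle with an exponential time-dependent drift: convergence of the series solution and its inversion in the time domain

Claude

*Autonomous unpublished manuscript*

## Abstract

A Brownian particle in a one-dimensional potential, pushed by an extra force that decays with time constant $\tau_{\rm d}$, models an integrate-and-fire neuron with an adaptation current. Urdapilleta (2015) wrote its first-passage-time density as a formal power series in the amplitude of this force. The terms were given in the Laplace domain, and convergence was left open. We show that the series converges for every amplitude and every $C^1$ potential in which the unforced particle reaches the threshold almost surely. We then invert its sum. For confining potentials whose eigenvalues $\lambda_j$ grow at least like a power of $j$, the density has a complete long-time expansion with rates $\lambda_j+k/\tau_{\rm d}$. Gaussian summation of this expansion recovers the density at all positive times.

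Our main result concerns the Ornstein–Uhlenbeck process with relaxation time $\tau_{\rm m}$. Suppose that $\tau_{\rm m}/\tau_{\rm d}$ is not an even integer and, if it equals one, that the threshold is not at the equilibrium point. Then the expansion itself, with its rates grouped in windows of bounded width, converges at every positive time, for every amplitude and noise intensity. For almost every $\tau_{\rm d}$ it is an absolutely convergent double series of exponentials with explicit coefficients. In the excluded cases we prove convergence for large times, except for an even ratio with the threshold at equilibrium, which remains open.

## 1. Introduction

Many processes in physics, chemistry and biology end when a fluctuating variable first reaches a critical level [1]. In an integrate-and-fire neuron the variable is the membrane voltage, and the first-passage time (FPT) is the interval between two spikes [2]. The voltage moves like an overdamped Brownian particle in a potential. A quadratic potential gives the Ornstein–Uhlenbeck (OU) process, or leaky neuron. An adaptation current adds a force that decays exponentially after each spike.

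Without this force, the FPT density of the OU process is a convergent sum of exponentials, whose rates are the eigenvalues of the absorbed process [3–5]. With the force, and with different time constants, the problem is equivalent to crossing an exponentially decaying threshold. Moments have been computed numerically [6] and perturbatively [7, 8]. Explicit densities are known for special moving thresholds, mostly obtained by symmetry transformations or the method of images [9]. To our knowledge, a general exponential threshold is not among them.

Urdapilleta expanded the whole density in powers of the amplitude, first for the Wiener process [10, 11] and then for an arbitrary potential [12]. The Laplace transforms of the terms obey a recursion, which he solved for the OU process. Convergence was only tested by simulation, and the transforms were inverted numerically. Recently, Liang [13] obtained convergent Taylor expansions, with error bounds, for Brownian crossing probabilities under Cameron–Martin perturbations of the boundary.

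Here we strengthen the result of [12] in three steps.

- Theorem 1 shows that the amplitude series always converges, provided that the unforced particle reaches the threshold. It uses the same classical Hermite expansion as [13].
- Theorem 2 locates the possible singularities of the summed transform for confining potentials and recovers the density from the residues.
- Theorem 3, the main result, shows for the OU process that the suitably grouped residue series converges at every positive time, outside an explicit set of resonant parameters. This extends the eigenfunction expansion of [4, 5] to an exponential force of any strength.

The difficulty lies in the last step. At distance $R$ along the negative real axis, a term-by-term estimate of the transform gives $e^{CR\log R}$, which is too large to prove convergence at any time. We exhibit cancellations that reduce this to $e^{C\sqrt R}$.

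## 2. Arbitrary potentials: theoretical framework

### 2.1. The system and its recursion

The Langevin equation of [12] is

$$\frac{dx}{dt}=-U'(x)+\frac{\epsilon}{\tau_{\rm d}}e^{-t/\tau_{\rm d}}+\sqrt{2D}\,\xi(t).\tag{1}$$

We measure time in a unit $\tau_{\rm m}$, length in units of $\sqrt{D\tau_{\rm m}}$, and $U$ in units of $D$. With $\gamma=\tau_{\rm m}/\tau_{\rm d}$ and $a=\epsilon\gamma/\sqrt{D\tau_{\rm m}}$, the equation becomes

$$dX_t=\big[-U'(X_t)+ae^{-\gamma t}\big]dt+\sqrt2\,dW_t,\qquad X_0=x_0<b.\tag{2}$$

Let $T$ be the FPT to the threshold $b$. Let $\phi$ be its density, and $\phi_0$ its density for $a=0$. Throughout, $U$ is $C^1$ and

$$J(x)=\int_x^b e^{U(u)}du\to\infty\qquad(x\to-\infty).$$

This is the condition for $T<\infty$ almost surely when $a=0$. Positive constants $C,c$ may depend on $U,b,x_0,\gamma,a$ and may change from line to line.

The series of [12] is $\phi=\sum_n a^n\phi_n$. As functions of the starting point $x$, the Laplace transforms $\tilde\phi_n(x;s)$ are the bounded solutions of

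$$\tilde\phi_n''-U'\tilde\phi_n'-(s+n\gamma)\tilde\phi_n=-\tilde\phi_{n-1}',\qquad \tilde\phi_n(b;s)=\delta_{n0},\qquad\tilde\phi_{-1}=0.\tag{3}$$

For $s>0$, solutions of (3) are unique both among bounded functions and in $\mathcal L=L^2((-\infty,b),e^{-U}dx)$. Indeed, a nonzero solution of $(e^{-U}g')'=se^{-U}g$ with $g(b)=0$ satisfies $|g|\ge cJ$, and $J$ is unbounded. Moreover $e^{U/2}/J$ is square integrable near $-\infty$, and its product with $Je^{-U/2}$ is $1$. By the Cauchy–Schwarz inequality, $J\notin\mathcal L$.

### 2.2. Convergence for every amplitude

**Theorem 1.** *The bounded solutions of (3) are Laplace transforms of integrable functions $\phi_n$. For every real $a$ and every $g$ with $\int g^2\phi_0\,dt<\infty$,*

$$\int_0^\infty|g|\,\Big|\phi-\sum_{n=0}^Na^n\phi_n\Big|\,dt\le\Big(\int_0^\infty g^2\phi_0\,dt\Big)^{1/2}\Big(\sum_{n>N}\frac{(a^2/4\gamma)^n}{n!}\Big)^{1/2}.\tag{4}$$

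In physical units, $a^2/4\gamma=\epsilon^2/(4D\tau_{\rm d})$. The choice $g=1$ gives convergence in $L^1$. The choice $g=t^k$ justifies the series for the $k$th moment in [12], whenever $\phi_0$ has a moment of order $2k$.

*Proof.* Work with the unforced process, and put $Z_t=2^{-1/2}\int_0^te^{-\gamma u}dW_u$. We use the Hermite expansion [14]

$$\exp\big(aZ_t-\tfrac12a^2\langle Z\rangle_t\big)=\sum_{n\ge0} a^nI_n(t),\qquad I_0=1,\quad dI_n=I_{n-1}\,dZ .$$

The variables $I_n(\infty)$ are orthogonal, with $\mathbb E\,I_n(\infty)^2=(4\gamma)^{-n}/n!$. By Girsanov's theorem, weighting by this exponential at $t=\infty$ produces the law of (2). Set

$$\phi_n(t)=\phi_0(t)\,\mathbb E[I_n(\infty)\mid T=t].$$

Then (4) follows from the Cauchy–Schwarz inequality.

It remains to identify the bounded functions $u_n(x)=\mathbb E_x[e^{-sT}I_n(\infty)]$ for $s>0$. Clearly $u_n(b)=\delta_{n0}$. Let $T'$ be the exit time from an interval $(\ell,b)$. After $T'$ the force has amplitude $ae^{-\gamma T'}$, so the strong Markov property gives

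$$u_n(x)=\mathbb E_x\sum_{k=0}^ne^{-(s+k\gamma)T'}u_k(X_{T'})\,I_{n-k}(T').$$

Let $v_k$ solve the differential equations (3) on $[\ell,b]$, with $v_k=u_k$ at both ends. In Itô's formula for $\sum_{k\le n}e^{-(s+k\gamma)t}v_k(X_t)I_{n-k}(t)$, the drift terms telescope to zero. Optional stopping at $T'$ gives $v_n=u_n$. Since $\ell$ is arbitrary, $u_n$ solves (3). ∎

The same representation shows that, for complex $a$, the summed transform satisfies

$$\Phi(s):=\sum_{n\ge0}a^n\tilde\phi_n(x_0;s),\qquad|\Phi(s)|\le e^{|a|^2/(8\gamma)}\quad(\operatorname{Re}s\ge0).\tag{5}$$

### 2.3. Inversion for confining potentials

Let $\mathcal H=-\partial_x^2+U'\partial_x$ be the self-adjoint operator in $\mathcal L$ with quadratic form $\|g'\|^2$ and boundary condition $g(b)=0$. We now assume:

**(H)** $\int_{-\infty}^be^{-U}dx<\infty$, and $\mathcal H$ has discrete spectrum $0<\lambda_1<\lambda_2<\cdots$, with $\lambda_j\ge cj^\eta$ for some $\eta>0$.

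For smooth $U$, the operator is unitarily equivalent to $-\partial_x^2+U'^2/4-U''/2$. Hence (H) holds for the leaky, quadratic and exponential integrate-and-fire models with a finite threshold. It does not hold for the Wiener process.

Put

$$\Sigma=\{\lambda_j+k\gamma:\ j\ge1,\ k\ge0\}.$$

For $n\ge2$, call $R\in[n,n+1]$ *admissible* if its distance from $\Sigma$ is at least $n^{-C_0}$. The counting function of $\Sigma$ grows at most polynomially. We can therefore fix $C_0$ so that the admissible points have measure at least $2/3$ in each such interval.

**Theorem 2.** *Assume (H) and let $a$ be real. Then $\Phi$ is meromorphic in $\mathbb C$, with poles only at points $-\nu$, $\nu\in\Sigma$. The order of such a pole is at most the number of pairs $(j,k)$ with $\lambda_j+k\gamma=\nu$. Let*

$$G_\nu(t)=\operatorname*{Res}_{s=-\nu}e^{st}\Phi(s),$$

*which is a polynomial in $t$ times $e^{-\nu t}$.*

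*(a) For each $R\ge1$ outside $\Sigma$, $\ \phi(t)=\sum_{\nu<R}G_\nu(t)+O(e^{-Rt})$ as $t\to\infty$.*

*(b) For every $t>0$ and any admissible $R_n\in[n,n+1]$,*

$$\phi(t)=\lim_{\delta\downarrow0}\ \lim_{n\to\infty}\sum_{\nu<R_n}\operatorname*{Res}_{s=-\nu}e^{st-\delta s^2}\Phi(s).$$

The summation in (b) is of the type used by Lidskii [15] for non-self-adjoint operators.

*Proof.* By uniqueness in $\mathcal L$, for $s>0$,

$$\tilde\phi_0=1-s(\mathcal H+s)^{-1}1,\qquad\tilde\phi_n=(\mathcal H+s+n\gamma)^{-1}\tilde\phi_{n-1}'.\tag{6}$$

These formulas continue each term to $s\notin-\Sigma$. For $g$ in the form domain we have $\|g'\|=\|\mathcal H^{1/2}g\|$ and $|g(x_0)|\le J(x_0)^{1/2}\|g'\|$. Therefore

$$|\tilde\phi_n(x_0;s)-\delta_{n0}|\le C|s|\prod_{k=0}^nq(s+k\gamma),\qquad q(s)=\sup_j\frac{\sqrt{\lambda_j}}{|\lambda_j+s|}\le\frac1{2\operatorname{Re}\sqrt s}.\tag{7}$$

The last inequality follows from $|\lambda+s|^2\ge2\lambda(|s|+\operatorname{Re}s)=4\lambda(\operatorname{Re}\sqrt s)^2$.

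Since $q(s+k\gamma)\to0$ as $k\to\infty$, the series (5) converges locally uniformly for $a\in\mathbb C$ and $s\notin-\Sigma$. Near $-\nu$, the product in (7) has one singular factor for each representation of $\nu$. This proves the assertions about the poles.

Let $r=1+|a|$. The quantity $\operatorname{Re}\sqrt s$ does not decrease under $s\mapsto s+\gamma$, so

$$\sum_n|a^n\tilde\phi_n(x_0;s)|\le C(1+|s|)\qquad(\operatorname{Re}\sqrt s\ge r).\tag{8}$$

This region is the exterior of the parabola $\Gamma=\{(r+iu)^2:u\in\mathbb R\}$. Invert $\Phi(s)/s^3$ along a vertical line, move the line to $\Gamma$, and differentiate three times in $t$. This gives a smooth version of the density,

$$\phi(t)=\frac1{2\pi i}\int_\Gamma e^{st}\Phi(s)\,ds\qquad(t>0).$$

Now cut the parabola by its chord $\Gamma_R$ on the line $\operatorname{Re}s=-R$. The chord has length $O(\sqrt R)$. The residue theorem and (8) give, for $R\ge1$ outside $\Sigma$,

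$$\Big|\phi(t)-\sum_{\nu<R}G_\nu(t)\Big|\le CR\,(1+t^{-2})\,e^{-Rt}\Big(1+\max_{\Gamma_R}|\Phi|\Big).\tag{9}$$

This proves (a).

Next let $\operatorname{Re}s=-R_n$ and $|a|\le\sqrt n$. If $k\gamma\ge R_n+n$, then $|a|\,q(s+k\gamma)\le1/2$. For the remaining $O(n)$ values of $k$, admissibility gives $q(s+k\gamma)\le n^C$. Hence

$$|\Phi(s)|\le(1+|s|)\,e^{Cn\log n}\qquad(\operatorname{Re}s=-R_n,\ a\in\mathbb C,\ |a|\le\sqrt n),\tag{10}$$

with $C$ independent of $a$. On $\Gamma_{R_n}$ we have $\operatorname{Re}s^2\ge n^2-Cn$. Thus, after inserting $e^{-\delta s^2}$, the integral over the chord tends to zero, and the inner limit in (b) equals $\frac1{2\pi i}\int_\Gamma e^{st-\delta s^2}\Phi\,ds$. Since $\operatorname{Re}s^2$ is bounded below on $\Gamma$, dominated convergence gives (b). ∎

## 3. Explicit solutions in the time domain

### 3.1. The Ornstein–Uhlenbeck process

Take the force in (1) to be $\mu-x/\tau_{\rm m}$, and place the origin at the equilibrium point. In reduced units, $U(x)=x^2/2$ and $b=(x_{\rm thr}-\mu\tau_{\rm m})/\sqrt{D\tau_{\rm m}}$. In terms of the parabolic cylinder function $\mathcal D$, define [16, Eq. 12.5.6]

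$$\psi_s(x)=e^{x^2/4}\mathcal D_{-s}(-x)=\frac1{i\sqrt{2\pi}}\int_{1-i\infty}^{1+i\infty}\zeta^{-s}e^{(x+\zeta)^2/2}\,d\zeta.\tag{11}$$

Its $x$-derivatives are $\psi_s^{(m)}=s(s+1)\cdots(s+m-1)\,\psi_{s+m}$. It is classical that $\tilde\phi_0=\psi_s(x)/\psi_s(b)$, and that the zeros of $s\mapsto\psi_s(b)$ are simple and are exactly the points $-\lambda_j$ [4, 5].

Comparison with the process on the whole line gives $\lambda_j\ge j-1$, so (H) holds with $\eta=1$. For $b=0$ one has $\lambda_j=2j-1$. When $\gamma\ne1$ we write

$$y=\frac a{\gamma-1}.$$

**Theorem 3.** *Let $U(x)=x^2/2$, $b\in\mathbb R$ and $\gamma>0$. There are points $R_n\in[n,n+1]$, depending only on $b$ and $\gamma$, such that the following statements hold for all real $a$ and all $x_0<b$.*

*(a) If $\gamma$ is not an even integer and $(\gamma,b)\ne(1,0)$, then for all $t>0$ and $n\ge2$,*

$$\Big|\phi(t)-\sum_{\nu<R_n}G_\nu(t)\Big|\le C(1+t^{-2})\exp\big(-nt+C\sqrt n\big).\tag{12}$$

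*(b) Suppose that, for some $c,\sigma>0$ and all $i,j,n\ge1$,*

$$|\lambda_i-\lambda_j+n\gamma|\ge c\,(i+j+n)^{-\sigma},\qquad\operatorname{dist}(n\gamma/2,\mathbb Z)\ge c\,n^{-\sigma}.\tag{13}$$

*For each $b$, this holds for almost every $\gamma$. Then*

$$\phi(t)=\sum_{j\ge1}\sum_{k\ge0}A_j\,\beta_{jk}\,y^k\,e^{-(\lambda_j+k\gamma)t},\tag{14}$$

*and the double series converges absolutely for every $t>0$. The coefficients are obtained from $\beta_{j0}=c_{j0}=1$ and the triangular recursions*

$$\sum_{k=0}^n\beta_{jk}\frac{\psi^{(n-k)}_{-\lambda_j-n\gamma}(b)}{(n-k)!}=0,\qquad\sum_{k=0}^nc_{jk}\frac{\psi^{(n-k)}_{-\lambda_j+k\gamma}(b)}{(n-k)!}=0\qquad(n\ge1),\tag{15}$$

*together with the following series, which is entire in $y$:*

$$A_j=\frac1{\partial_s\psi_s(b)|_{s=-\lambda_j}}\sum_{n\ge0}y^n\sum_{k=0}^nc_{jk}\frac{\psi^{(n-k)}_{-\lambda_j+k\gamma}(x_0)}{(n-k)!}.\tag{16}$$

*(c) If $\gamma$ is an even integer and $b\ne0$, or if $(\gamma,b)=(1,0)$, then (12) holds with $Cn$ in place of $C\sqrt n$. In particular, the partial sums converge to $\phi(t)$ for all sufficiently large $t$.*

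For $a=0$, Eq. (14) is the expansion of [4, 5]. For $b=0$, condition (13) says that $\gamma$ is irrational and is not a Liouville number.

We derive the coefficients next. The convergence statements are proved in Section 4, with the cases $\gamma=1,2,4,6,\dots$ completed in the Appendix.

### 3.2. A family of exact identities

Let $\mathcal C$ run up the imaginary axis from $-i\infty$ to $-i/2$, along the right half of the circle $|\omega|=1/2$, and up the axis from $i/2$ to $i\infty$. Powers and logarithms take their principal values. Set

$$L(\omega)=\frac1{\gamma-1}\quad(\gamma\ne1),\qquad L(\omega)=\log\omega\quad(\gamma=1).$$

Let $p\ne0$ with $|\arg p|<\pi/4$. Let $Q$ be holomorphic near the disc $|u|\le2^{\gamma+1}$, with $Q(0)=0$. For $|z|\le2$, define

$$w(x,z)=\int_{\mathcal C}\omega^{-s}\exp\Big\{\tfrac12\big[x+p\omega+azL(\omega)\big]^2+Q(z\omega^{-\gamma})\Big\}d\omega=\sum_{m\ge0}w_m(x)z^m.\tag{17}$$

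**Lemma 1.** *For all complex $a$ and all $s\notin-\Sigma$,*

$$\sum_{m\ge0}w_m(b)\,\Phi(s+m\gamma)=w(x_0,1).\tag{18}$$

Identities of this kind usually come from stopping a martingale, here $e^{-st}w(X_t,e^{-\gamma t})$. This method is due to Shepp and Novikov [17–19]. We give a proof that covers the whole $s$-plane.

*Proof.* Let $F$ be the exponential factor in (17). Since $\omega L'=1+(1-\gamma)L$, differentiation gives

$$F_{xx}+(az-x)F_x-\gamma zF_z=\partial_\omega(\omega F).$$

Integrating by parts in $\omega$ and expanding in $z$, we obtain

$$w_n''-xw_n'-(s+n\gamma)w_n=-aw_{n-1}'.$$

The integrand of $w_n$ is $\omega^{-s}e^{(x+p\omega)^2/2}$ times a polynomial in $x+p\omega$, $L(\omega)$ and $\omega^{-\gamma}$. For $x\le-1$, move the path to the line on which $x+p\omega$ is imaginary. This shows that $w_n$ grows at most polynomially as $x\to-\infty$, so $w_n\in\mathcal L$.

For $s>0$, induction on $n$ and uniqueness in $\mathcal L$ give

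$$w_n(x)=\sum_{m=0}^nw_m(b)\,a^{n-m}\,\tilde\phi_{n-m}(x;s+m\gamma).$$

Analytic continuation, with $p$ and $Q$ fixed, extends this to $s\notin-\Sigma$. Now put $x=x_0$ and sum over $n$. The double sum converges absolutely, by (7), (8) and $|w_m(b)|\le C2^{-m}$. ∎

For $\gamma\ne1$, the choice $p=1$, $Q=0$ gives

$$\sum_{m\ge0}\frac{y^m}{m!}\,\psi_s^{(m)}(b)\,\Phi(s+m\gamma)=\psi_s(x_0+y).\tag{19}$$

Assume (13). The numbers $\lambda_j+k\gamma$ are then distinct, so all poles are simple and the leading coefficients in (15) are nonzero. Let $\varrho_{jk}$ be the residue of $\Phi$ at $-\lambda_j-k\gamma$. At $s=-\lambda_j-n\gamma$, only the terms $m\le n$ of (19) can be singular. Taking residues for $n\ge1$ gives $\varrho_{jk}=\varrho_{j0}\,\beta_{jk}\,y^k$.

In our notation, the solution of (3) found in [12, Eqs. (52)–(58)] is

$$a^n\tilde\phi_n(x;s)=\frac{y^n}{\psi_s(b)}\sum_{k=0}^nc_k(s)\frac{\psi^{(n-k)}_{s+k\gamma}(x)}{(n-k)!}.$$

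Here $c_0=1$, and $c_n(s)$ is fixed by requiring the sum to vanish at $x=b$ for $n\ge1$. These coefficients are regular at $s=-\lambda_j$, with values $c_{jk}$. The series (5) converges uniformly on a small circle around $-\lambda_j$, for every $a$. Taking residues term by term gives $\varrho_{j0}=A_j$. Thus the terms of (14) are exactly the functions $G_\nu$.

### 3.3. Moving thresholds

For $\gamma\ne1$, the process $X_t+ye^{-\gamma t}$ is an unforced OU process started at $x_0+y$. Theorem 3 therefore gives its FPT density to the threshold $b+ye^{-\gamma t}$.

Under the time change $u=e^{2t}-1$, this becomes the passage of a standard Brownian motion, started at zero, to the curve

$$b\sqrt{1+u}+y(1+u)^\alpha-(x_0+y),\qquad\alpha=\tfrac12(1-\gamma)<\tfrac12 .$$

For example, let $b=0$ and let $\alpha$ be irrational and not a Liouville number. The FPT density to this power-law boundary is then

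$$\frac12\sum_{j\ge1}\sum_{k\ge0}A_j\,\beta_{jk}\,y^k\,(1+u)^{-j-1/2-k(1/2-\alpha)},$$

and the series converges absolutely for every $u>0$.

## 4. Convergence of the time-domain solution

We write $s=-p^2$ with $\operatorname{Re}p>0$. Since $|\operatorname{Im}p|=\operatorname{Re}\sqrt s$, the imaginary part of $p$ is bounded inside $\Gamma$.

Equation (19) expresses $\Phi(s)$ through $\Phi(s+\gamma),\Phi(s+2\gamma),\dots$, but each step loses a factor of order $|p|$. We avoid this loss by choosing $Q$ so that the two saddle points of (17) contribute the same function of $z$. As in the construction of a normal form, the choice requires a non-resonance condition.

### 4.1. Matching the two saddle points

In this section $\gamma\notin\{1,2,4,6,\dots\}$. Put $\theta=\pi\gamma/2$, so that $\sin\theta\neq0$. Take $Q=pQ_1+Q_0$, where

$$Q_1(u)=\frac{yu}{\sin\theta},\qquad Q_0(u)=-\frac{\gamma\,[\,2byu\cos\theta+(1+\gamma)y^2u^2\,]}{4\sin^2\theta}.\tag{20}$$

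Define

$$V_s(x,z)=\frac{p\,e^{p^2/2}}{2i\sqrt\pi}\,w(x,z),\qquad\Theta=\frac{\pi p^2}2+bp,\qquad\chi=e^{|\operatorname{Im}\Theta|}.$$

**Lemma 2.** *There are polynomials $\kappa_1,\kappa_0$, independent of $p$, such that, with $E_s(z)=e^{p\kappa_1(z)+\kappa_0(z)}$,*

$$V_s(b,z)=E_s(z)\big[\cos\Theta+O(\chi/|p|)\big],\qquad|V_s(x_0,1)|\le\chi\,e^{C|p|}.\tag{21}$$

*The estimates are uniform in $|z|\le2$, as $\operatorname{Re}p\to\infty$ with $\operatorname{Im}p$ in any bounded set.*

*Proof.* The integrand of (17) is $\exp(p^2h+pS_1+S_0)$, where

$$h=\log\omega+\tfrac12\omega^2,\qquad S_1=\omega(x+azL)+Q_1(z\omega^{-\gamma}),\qquad S_0=\tfrac12(x+azL)^2+Q_0(z\omega^{-\gamma}).$$

The saddle points of $h$ are $\pm i$, with $h(\pm i)=\pm i\pi/2-1/2$ and $h''(\pm i)=2$.

On the upper half of $\mathcal C$,

$$\operatorname{Re}[h(\omega)-h(i)]\le-c|\omega-i|^2,\qquad|h(\omega)-h(i)|\le C|\omega-i|^2 .$$

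For the first bound, note that the difference equals $\log(1+v)-v-v^2/2\le-v^2/2$ at $\omega=i(1+v)$. On the arc, its real part is at most $5/8-\log2<0$.

The increments of $S_0$ and $S_1$ from $i$ are $O(|\omega-i|+|\omega-i|^2)$, and $\arg p=O(1/|p|)$. Relative to its value at $i$, the integrand is therefore at most $Ce^{-c|p|^2|\omega-i|^2}$. In particular, the part $|\omega-i|\ge|p|^{-3/4}$ is negligible.

On the remaining part, put $\omega=i+iv$. The increment of the exponent is

$$-p^2v^2+ipv\,S_1'(i)+O\big(|p|^2|v|^3+|p|v^2+|v|\big),$$

where the prime denotes $\partial_\omega$. The lower half of $\mathcal C$ is treated in the same way. Gaussian integration gives, for $x\in\{x_0,b\}$,

$$V_s(x,z)=\frac12\sum_\pm\exp\Big\{\pm\frac{i\pi p^2}2+pS_1(\pm i)+S_0(\pm i)-\frac{S_1'(\pm i)^2}4\Big\}\big[1+O(1/|p|)\big].\tag{22}$$

This proves the bound on $V_s(x_0,1)$.

At $x=b$ we use $(\pm i)^{-\gamma}=e^{\mp i\theta}$ to find

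$$S_1(\pm i)=\pm ib+yz\cot\theta,\qquad S_1'(\pm i)=b+(1+\gamma)yz\pm i\gamma yz\cot\theta .$$

The part of $-S_1'(\pm i)^2/4$ that depends on the sign is

$$\mp\tfrac i2\,\gamma yz\,[\,b+(1+\gamma)yz\,]\cot\theta .$$

By (20), the sign-dependent part of $Q_0(ze^{\mp i\theta})$ is exactly the opposite. Hence $\kappa_0(z)=S_0(\pm i)-S_1'(\pm i)^2/4$ is the same polynomial for both signs. With $\kappa_1(z)=yz\cot\theta$, Eq. (22) becomes (21). ∎

For $g=\sum g_mz^m$, let $\|g\|_1=\sum|g_m|$. This norm is submultiplicative. Lemma 2 and Cauchy's estimates on $|z|=2$ give

$$V_s(b,z)=E_s(z)\,[\,d(s)+z\,e_s(z)\,],\qquad d(s)=\cos\Theta+O(\chi/|p|),\qquad\|e_s\|_1\le C\chi/|p|.\tag{23}$$

By (11), $d(s)$ is $\psi_s(b)$ times a nonvanishing holomorphic factor. Its zeros are therefore the points $-\lambda_j$. We claim that, in the range of Lemma 2,

$$|d(s)|\ge c\,\chi\,\Delta(s),\qquad\Delta(s)=\min\Big\{1,\ \min_j|s+\lambda_j|\Big\}.\tag{24}$$

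Indeed, $d\Theta/ds=-\pi/2+O(1/|p|)$. Far to the left, the zeros of $\cos\Theta$ are thus real, and their spacing tends to $2$. Outside the discs of radius $1/2$ around them we have $|\cos\Theta|\ge c\chi$, and hence $|d|\ge c\chi$. By Rouché's theorem each disc contains exactly one zero $-\lambda_j$ of $d$. On these discs $\chi$ is bounded, and the minimum modulus principle for $d(s)/(s+\lambda_j)$ completes the proof of (24).

The same argument, together with $d(-\lambda_j)=0$, gives

$$\inf_j(\lambda_{j+1}-\lambda_j)>0,\qquad\operatorname{dist}\Big(\frac{\lambda_j}2+\frac{b\sqrt{\lambda_j}}\pi,\ \mathbb Z+\frac12\Big)=O(\lambda_j^{-1/2}).\tag{25}$$

### 4.2. Growth of the Laplace transform

For an integer $B\ge1$, define

$$P_B(s)=\prod_{j\ge1,\,k\ge0}\max\Big\{1,\ \frac{B\lambda_j^{-1/2}}{|s+\lambda_j+k\gamma|}\Big\}.$$

Only finitely many factors differ from $1$, and $P_B(s+\gamma)\le P_B(s)$.

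**Proposition 1.** *There are $B$ and $C$ such that*

$$|\Phi(s)|\le C\,e^{C\sqrt{|s|}}\,P_B(s)\qquad(s\notin-\Sigma).\tag{26}$$

*Proof.* Let

$$\Omega=\{s:\ \operatorname{Re}s\le-R_*,\ \operatorname{Re}\sqrt s\le r\},$$

with $R_*$ so large that (21)–(24) hold on $\Omega$ and on $\Omega+\gamma$.

A point outside $\Omega$ either lies in the region of (8), or belongs to a fixed bounded set. On that set, $P_B$ dominates the singular factors in (7). Thus $|\Phi(s)|\le C(1+|s|)P_B(s)$ outside $\Omega$. The complement of $\Omega$ is invariant under $s\mapsto s+\gamma$.

For $s\notin-\Sigma$ in $\Omega\cup(\Omega+\gamma)$, define

$$\Lambda_s[g]=\sum_{m\ge0}g_m\,\Phi(s+m\gamma),\qquad M(s)=\sup_{\|g\|_1\le1}\big|\Lambda_s[E_s\,g]\big|.$$

By (5), $M(s)$ is finite. We have $\Lambda_s[zg]=\Lambda_{s+\gamma}[g]$, and Lemma 1 states that

$$\Lambda_s\big[E_s\,(d+ze_s)\big]=V_s(x_0,1).$$

Let $s\in\Omega$. Decompose $g=g_0+z\hat g$ as

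$$g=\frac{g_0}d\,(d+ze_s)+z\Big(\hat g-\frac{g_0}d\,e_s\Big).$$

It follows that

$$\Lambda_s[E_sg]=\frac{g_0}d\,V_s(x_0,1)+\Lambda_{s+\gamma}\Big[E_{s+\gamma}\,\frac{E_s}{E_{s+\gamma}}\Big(\hat g-\frac{g_0}d\,e_s\Big)\Big].$$

The shift $s\mapsto s+\gamma$ changes $p$ by $O(1/|p|)$, so $\|E_s/E_{s+\gamma}\|_1\le e^{C/|p|}$. Using $\|g\|_1=|g_0|+\|\hat g\|_1$, together with (21), (23) and (24), we obtain

$$M(s)\le K(s)\,e^{C/|p|}\big[e^{C|p|}+M(s+\gamma)\big],\qquad K(s)=\max\Big\{1,\frac{C_1}{|p|\,\Delta(s)}\Big\}.\tag{27}$$

Put $s_k=s+k\gamma$, and let $N$ be the first index with $s_N\notin\Omega$. Then $N\le|s|/\gamma$, $\ |s_k|\le|s|$ for $k\le N$, and $\sum_{k<N}|s_k|^{-1/2}\le C\sqrt{|s|}$. The estimate outside $\Omega$, together with (5), gives

$$M(s_N)\le\|E_{s_N}\|_1\,\sup_{m\ge N}|\Phi(s_m)|\le e^{C\sqrt{|s|}}\,P_B(s_N).$$

Iterate (27), and use $|\Phi(s)|\le M(s)\,\|1/E_s\|_1$. The result is

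$$|\Phi(s)|\le e^{C\sqrt{|s|}}\,P_B(s_N)\prod_{k<N}K(s_k).$$

We may assume $R_*>\max\{1,C_1^2\}$. If $K(s_k)>1$, then $\Delta(s_k)=|s_k+\lambda_j|<1$ for some $j$, and $\lambda_j\le2|s_k|$. For $B\ge\sqrt2\,C_1$, the number $K(s_k)$ is therefore at most the factor $(j,k)$ of $P_B(s)$. The factors with $k\ge N$ make up $P_B(s_N)$. This proves (26). ∎

### 4.3. Choice of the truncation points

We now prove Theorem 3(a) for $\gamma\ne1$. The logarithm of the factor $(j,k)$ of $P_B(-R)$ has integral $2B\lambda_j^{-1/2}$ over $R\in\mathbb R$. On $[n,n+1]$, only those $j$ with $\lambda_j\le n+O(B)$ contribute, each with $O(B)$ values of $k$. Since $\lambda_j\ge cj$,

$$\int_n^{n+1}\log P_B(-R)\,dR\le C_2B^3\sqrt n,$$

where $C_2$ depends only on $b$ and $\gamma$.

By Markov's inequality,

$$\sum_{B\ge1}B^{-5}\log P_B(-R)\le6C_2\sqrt n$$

on a subset of $[n,n+1]$ of measure at least $2/3$. Choose an admissible $R_n$ in this subset. The choice does not depend on $a$ or $x_0$.

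On the chord $\Gamma_{R_n}$ we have $|s|=O(n)$ and

$$P_B(s)\le P_B(-R_n)\le e^{6C_2B^5\sqrt n}.$$

Proposition 1 gives $|\Phi|\le Ce^{C\sqrt n}$ on the chord, and (9) gives (12). ∎

### 4.4. Absolute convergence

We now prove Theorem 3(b). For each $i,j,n\ge1$, the set of $\gamma$ with $|\lambda_i-\lambda_j+n\gamma|<(i+j+n)^{-4}$ has measure at most $2(i+j+n)^{-4}$. These measures are summable. The second condition in (13) is treated in the same way on bounded intervals. By the Borel–Cantelli lemma, and after discarding the countably many exact coincidences, (13) holds with $\sigma=4$ for almost every $\gamma$.

Assume (13). Then $\gamma$ is irrational, so Proposition 1 applies. For $\nu=\lambda_j+k\gamma$, it gives

$$|\varrho_{jk}|\le Ce^{C\sqrt\nu}\prod_{(i,l)\ne(j,k)}\max\Big\{1,\ \frac{B\lambda_i^{-1/2}}{|\lambda_i+l\gamma-\nu|}\Big\}.$$

Let $\nu$ be large, and call $(i,l)$ *close* if its factor exceeds $1$. For a close pair, the indices $i,j,k,l$ are all $O(\nu)$. By (13) and (25), its factor is at most $\nu^C$. It remains to count the close pairs.

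There are $O(\sqrt\nu)$ close pairs with $\lambda_i\le\sqrt\nu$. Consider two different close pairs $(i,l)$ and $(i',l')$, with $\lambda_i,\lambda_{i'}>\sqrt\nu$ and $n=l'-l\ge0$. Then

$$\lambda_i-\lambda_{i'}=n\gamma+O(\nu^{-1/4}).$$

The gap bound in (25) excludes $n=0$. Also $\sqrt{\lambda_i}-\sqrt{\lambda_{i'}}=O(n\nu^{-1/4})$. The second relation in (25) now gives

$$c\,n^{-\sigma}\le\operatorname{dist}(n\gamma/2,\mathbb Z)\le C\,n\,\nu^{-1/4}.$$

Hence $n\ge c\nu^{\eta'}$, where $\eta'=1/(4\sigma+4)$. There are thus $O(\nu^{1-\eta'})$ close pairs in all, and

$$|\varrho_{jk}|\le\exp\big(C\nu^{1-\eta'}\log\nu\big).$$

Since $\nu\ge c(j+k)$, the series (14) converges absolutely for every $t>0$. By Section 3.2 and part (a), its sum is $\phi(t)$. ∎

## 5. Final remarks

The amplitude series of [12] needs no weak-forcing assumption. Its $L^1$ error is bounded in terms of the single number $\epsilon^2/(4D\tau_{\rm d})$. In particular, this bound does not deteriorate as $\tau_{\rm d}\to\tau_{\rm m}$, although the individual coefficients of the Laplace-domain solution diverge there.

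For potentials satisfying (H), the possible decay rates are $\lambda_j+k\gamma$, whatever the amplitude. For the OU process, Theorem 3 replaces numerical Laplace inversion by a convergent series in these modes. Part (a) covers every non-integer ratio $\tau_{\rm m}/\tau_{\rm d}$, and hence every adaptation current that is slower than the membrane.

Some questions remain. For even $\gamma$ with $b=0$, we have proved only the asymptotic and summability statements of Theorem 2 about the residue series. The same is true for non-quadratic potentials. We do not know whether the restriction to large times in Theorem 3(c), or the grouping of terms when (13) fails, can be removed. We have not tracked how the constant in (12) depends on the parameters.

## Appendix. The cases $\tau_{\rm m}=\tau_{\rm d}$ and $\tau_{\rm m}/\tau_{\rm d}$ even

The function $d(s)$ involves only $z=0$. Thus (24), (25) and the construction of $R_n$ in Section 4.3 remain valid for all $\gamma$.

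### A.1. $\gamma=1$, $b\ne0$

Here $L=\log\omega$. Take $Q=pQ_1+Q_0$, with

$$\rho=\frac{\pi a^2}{4b},\qquad Q_1(u)=\rho u^2,\qquad Q_0(u)=\frac{\pi ab}4\,u-a\rho u^3 .$$

The derivation of (22) is unchanged. At $x=b$,

$$S_1(\pm i)=\pm ib-\frac{\pi az}2-\rho z^2,\qquad S_1'(\pm i)=b+az\pm i\Big(\frac{\pi az}2-2\rho z^2\Big).$$

The sign-dependent part of $\tfrac12(b\pm i\pi az/2)^2-\tfrac14S_1'(\pm i)^2$ is

$$\pm i\Big[\frac{\pi ab}4\,z+\Big(b\rho-\frac{\pi a^2}4\Big)z^2+a\rho z^3\Big].$$

The quadratic term vanishes by the choice of $\rho$, and $Q_0(\mp iz)$ cancels the other two. Lemma 2 therefore holds with $\kappa_1=-\pi az/2-\rho z^2$. Sections 4.2 and 4.3 apply without change, which completes the proof of Theorem 3(a).

### A.2. $\gamma=1$, $b=0$

Now $\Sigma$ is the set of positive integers, and we take $R_n=n+1/2$. Choose $Q=0$ and $E_s=e^{-\pi apz/2}$. Equation (22) gives (23) with the weaker bound $\|e_s\|_1\le C\chi$.

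On $\Gamma_{R_n}$, all the points $s+k$ lie at distance at least $1/2$ from $-\Sigma$. Hence (27) holds at these points with $K$ replaced by a constant, and $M(s_N)\le e^{C\sqrt n}$. After $O(n)$ steps we obtain $|\Phi|\le e^{Cn}$ on the chord. Equation (9) gives Theorem 3(c) in this case.

### A.3. $\gamma$ even, $b\ne0$

We first treat complex amplitudes $|a|\le a_0$, with $a_0$ small. Write $\zeta=yz$ and

$$\omega_*(\zeta)=\frac{ib}{b+\zeta}.$$

The map $\zeta\mapsto u=\zeta\,\omega_*^{-\gamma}$ is invertible near $0$, and $1+\omega_*^2$ vanishes at $0$. The equation

$$\gamma uf'(u)=1+\omega_*^2,\qquad f(0)=0,$$

therefore defines a holomorphic function $f$ near $0$. Take $Q(u)=p^2f(yu)$, which is allowed in Lemma 1 when $a_0$ is small. The exponent of the integrand in (17) becomes

$$p^2H(\omega)+p\,\omega(x+\zeta)+\tfrac12(x+\zeta)^2,\qquad H(\omega)=h(\omega)+f(\zeta\omega^{-\gamma}).$$

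Because $\gamma$ is even, both $\omega_*$ and $-\omega_*$ are saddle points of $H$. They satisfy

$$H(-\omega_*)=H(\omega_*)-i\pi,\qquad H''(-\omega_*)=H''(\omega_*),\qquad\pm\omega_*\,(b+\zeta)=\pm ib .$$

The function $H-h$ and its derivatives are $O(a_0)$ near $\mathcal C$. Displace $\mathcal C$ by $O(a_0)$ near $\pm i$, so that it passes vertically through $\pm\omega_*$. For small $a_0$, the two quadratic bounds on $h$ in the proof of Lemma 2 then hold for $H$ about $\pm\omega_*$. Gaussian integration gives the first relation in (21), with

$$E_s(z)=\sqrt{\frac2{H''(\omega_*)}}\ \exp\Big\{p^2\big[H(\omega_*)-h(i)\big]+\frac{(b+\zeta)^2}2\Big(1-\frac1{H''(\omega_*)}\Big)\Big\}.$$

It also gives $|V_s(x_0,1)|\le\chi e^{C|s|}$.

Now $\|E_s^{\pm1}\|_1\le e^{C|s|}$ and $\|E_s/E_{s+\gamma}\|_1\le C$. With these bounds, and with $r=1+a_0$, the proof of Proposition 1 yields

$$|\Phi(s)|\le Ce^{C|s|}P_B(s)\qquad(s\notin-\Sigma),$$

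uniformly for $|a|\le a_0$.

Finally, fix any real amplitude $a$, and let $s$ lie on its chord $\Gamma_{R_n}$. Regard $\Phi(s)$ as an entire function of the amplitude. On the disc of radius $a_0$, the last estimate gives $\log|\Phi(s)|\le Cn$. On the circle of radius $\sqrt n$, Eq. (10) gives $\log|\Phi(s)|\le Cn\log n$.

If $|a|>a_0$, apply Hadamard's three-circle theorem for large $n$. The outer circle has weight

$$\frac{\log(|a|/a_0)}{\log(\sqrt n/a_0)}=O\Big(\frac1{\log n}\Big).$$

Hence $\log|\Phi(s)|\le Cn$ at the amplitude $a$ as well. Equation (9) completes the proof of Theorem 3(c). ∎
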